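# Making Gradients Small at the Optimal Rate in the Presence of Adversarial Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the gradient of a smooth convex-concave or convex problem can be made when every evaluation carries an adversarial error of norm at most $\delta$. With exact evaluations, the optimal residual after $T$ queries is of order $LD/T$ for min-max problems and $LD/T^2$ for minimization, where $L$ is the smoothness constant and $D$ is the initial distance to a solution. With errors, no method can guarantee a residual below $\delta$. Known techniques that keep the optimal rate amplify $\delta$ by a factor that grows with $T$. We show that this loss is unnecessary. We give a deterministic algorithm with residual $O(LD/T+\delta)$ for Lipschitz monotone variational inequalities and $O(LD/T^2+\delta)$ for smooth convex minimization. Both bounds are optimal up to absolute constants. The algorithm allows constraints and needs to know neither $\delta$ nor $D$.

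## I. Introduction

We consider the problem of finding a point $z^*\in\mathcal Z$ such that
$$0\in A(z^*),\qquad A\triangleq G+\mathcal N_{\mathcal Z}. \tag{1}$$
Here $\mathcal Z\subseteq\mathbb R^d$ is closed and convex, $\mathcal N_{\mathcal Z}$ is its normal cone, and $G:\mathcal Z\to\mathbb R^d$ is monotone and $L$-Lipschitz. The choice $G=(\nabla_xf,-\nabla_yf)$ gives convex-concave min-max problems, and $G=\nabla f$ gives convex minimization. We measure the quality of $z\in\mathcal Z$ by its *residual*
$$\mathrm{Res}(z)\triangleq\min\{\|F\|:F\in A(z)\},$$
which is the gradient norm when there are no constraints. The residual is meaningful on unbounded domains, and it bounds the rate at which any player can gain by deviating.

In learning problems, $G$ is rarely available exactly. Poisoned samples, faulty workers and truncated inner computations produce errors that are bounded but biased, so they do not average out. We model this by letting an adversary perturb each evaluation by a vector of norm at most $\delta$.

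**Objective.** Each of the two obstacles is understood in isolation. For $\delta=0$, the optimal residual after $T$ queries is $\Theta(LD/T)$ in general and $\Theta(LD/T^2)$ for minimization [1]–[6]. For $\delta>0$, there is an error floor of at least $\delta$. *We ask whether one algorithm can reach a floor of order $\delta$ at the optimal error-free rate.* To our knowledge, this was open even for unconstrained convex minimization.

**Challenges.** Bounded errors are easy to handle once the problem is regularized. After adding $\lambda(z-a)$ to $G$, standard methods locate the solution to within $O(\delta/\lambda)$. This only gives a residual of order $\lambda D+L\delta/\lambda\geq\sqrt{LD\delta}$.

Recursive regularization [7]–[9] does better. It doubles $\lambda$ and moves the anchor $a$ in stages until $\lambda\approx L$. Each stage can add order $\delta$ to the residual, which leads to a floor of order $\delta\log(LD/\delta)$. These contributions need not cancel. For $G(z)=Lz$ on the line, stage errors $\delta/\lambda$ of a common sign move the value of $G$ at the regularized solution by at least $\delta/3$ per stage. The difficulty is that different scales use different queries, so the adversary has a fresh budget at every scale.

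**Contributions.**

- *Algorithm.* In Section III we introduce the Pruned Regularization Tree (`PRT`). It nests a constant number of regularization stages inside itself, so that the same queries serve all scales. The full tree is too expensive to explore, but most of its weight lies on a sparse subtree, and we prune the rest.
- *Theoretical results.* We prove that `PRT` attains residual $O(LD/T+\delta)$ for monotone problems (Theorem 1) and $O(LD/T^2+\delta)$ for convex minimization (Theorem 2). This determines the optimal residual of deterministic methods in high dimension, with no logarithmic gap.
- *Consequences.* We obtain the optimal duality-gap floor $O(\delta^2/\mu)$ for strongly convex-strongly concave problems at the usual linear rate. We also obtain residual bounds for inexact nonexpansive maps and for learning from corrupted samples.

**Related Work.**

- *Small residuals.* Optimal or nearly optimal methods for exact oracles appear in [2]–[6]. Recursive regularization is due to Allen-Zhu [7] and was developed in [6], [8], [9]. These works treat exact or unbiased oracles. Each node of our tree runs a fixed number of stages of this scheme.
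- *Bounded errors.* Errors need not accumulate when the criterion is the objective gap on a bounded domain [10]. For extragradient, Adibi, Mitra, Pappas and Hassani [11] bound the duality gap on a bounded domain, and Tupitsa et al. [12] obtain a distance floor of order $\delta/\mu$ under strong monotonicity. Our leaf solvers use perturbation analyses of this kind. Inexact fixed-point and proximal iterations are studied in [13]–[15]. In particular, [14] handles nonsummable errors by Tikhonov regularization, while the accelerated rate in [15] requires summability conditions on the errors.
- *Relative errors.* An error of size $\delta$ is a small constant relative error as long as $\|G\|\gg\delta$, but known results for that model do not answer our question. Extragradient tolerates relative error only of order $\sqrt{\mu/L}$ [16]. Relative error of order $1/\log(L/\mu)$ already degrades the accelerated convergence factor of linear-span methods [17].
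- *Enlargements.* We treat an average of points on the graph of $A$ as an approximate point on that graph. This is the transportation formula of [18]. Our one-step estimate (8) is in the style of the hybrid proximal analysis of Solodov and Svaiter [19].

## II. Problem Formulation

All norms are Euclidean, and $\Pi$ denotes projection onto $\mathcal Z$.

**Assumption 1.** For all $z,z'\in\mathcal Z$, we have $\langle G(z)-G(z'),z-z'\rangle\ge0$ and $\|G(z)-G(z')\|\le L\|z-z'\|$. Problem (1) has a solution $z^*$ with $\|z_0-z^*\|\le D$, where $z_0\in\mathcal Z$ is a given starting point.

**Assumption 2** (used only where stated). $G=\nabla f$ for a convex function $f$.

A query at $z\in\mathcal Z$ returns a vector $\tilde G(z)$ with
$$\|\tilde G(z)-G(z)\|\le\delta. \tag{2}$$
The error may depend on the algorithm and on the whole history. Repeated queries at one point may receive different answers.

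**Problem 1.** Determine, up to constants independent of the dimension, the smallest residual that can be guaranteed with $T$ queries to the oracle (2).

For $a\in\mathbb R^d$ and $\lambda>0$, there is a unique pair $(X,F)$ with
$$F\in A(X),\qquad F=\lambda(a-X),$$
because these conditions define a strongly monotone variational inequality. We call it the *resolvent pair* of $A$ at $(a,\lambda)$. The same definition applies to $A$ shifted by a constant vector.

## III. The Pruned Regularization Tree

The algorithm computes resolvent pairs through the following subroutine.

**Lemma 1.** *Let $p=1$ under Assumption 1, or $p=1/2$ under Assumptions 1 and 2. For $a\in\mathbb R^d$, $\lambda>0$ and $B\ge2$, there is a deterministic procedure $\mathtt{Inner}(a,\lambda,B)$ that makes $O((1+L/\lambda)^p\log B)$ queries and returns $\tilde x\in\mathcal Z$ with*
$$\lambda^2\|\tilde x-X\|^2\le \frac{\|F\|^2}{9B^2}+8\delta^2, \tag{3}$$
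*where $(X,F)$ is the resolvent pair at $(a,\lambda)$. The procedure does not use $\delta$.*

We fix the absolute constants
$$J=2048,\quad M=(500J)^2,\quad n=M^2,\quad b=nJ,\quad \Gamma=(2b)^2,\quad K=5\sqrt M .$$

---

**Algorithm 1: `PRT`**

**Input:** $z_0$, $L$, an integer $T\ge1$, and $p\in\{1,1/2\}$.

1. Set $\lambda_0=L/T^{1/p}$ and call $\mathtt{Node}(z_0,\lambda_0,0,0)$.
2. Among the terminal leaves, select one whose returned vector $g$ has the smallest norm. Let $\tilde x$ be the point computed there.
3. Output $\hat z=\Pi\big(\tilde x-\tilde G(\tilde x)/L\big)$.

**Algorithm 2: $\mathtt{Node}(a,\lambda,v,h)$**, with anchor $a$, level $\lambda$, hint $v$ and depth $h$

1. If $\lambda\ge L$, the node is a *terminal leaf*. If $\lambda<\min\{L,\lambda_0\Gamma^h\}$, it is a *pruned leaf*. In either case, compute $\tilde x=\mathtt{Inner}(a,\lambda,Kb^{h/2})$ and return $g=\lambda(a-\tilde x)$.
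2. Otherwise, set $c_0=a$, $y_0=a-v/\lambda$ and $v'=v$.
3. For $j=0,\dots,J-1$:
   - Set $\mu_j=2^j\lambda$ and $x_{j,0}=y_j$.
   - For $t=1,\dots,n$, compute in order
   $$a_{j,t}=\frac{c_j+Mx_{j,t-1}}{M+1},\qquad g_{j,t}=\mathtt{Node}\big(a_{j,t},(M+1)\mu_j,v',h+1\big),$$
   $$x_{j,t}=a_{j,t}-\frac{g_{j,t}}{(M+1)\mu_j},\qquad v'\leftarrow g_{j,t}.$$
   - Set $y_{j+1}=\frac1n\sum_{t=1}^nx_{j,t}$ and $c_{j+1}=\frac12(c_j+y_{j+1})$.
4. Return $g=\frac1b\sum_{j,t}g_{j,t}$.

---

Each node estimates the vector $F$ in the resolvent pair at $(a,\lambda)$, starting from the guess $v$. An internal node runs $J$ stages of recursive regularization. Each stage consists of $n$ proximal steps, and each step is delegated to a child. Two features of this design matter.

First, an error common to all children of a node merely shifts the operator by a constant, so it is not amplified. The node amplifies only the *variance* of the errors among its children. By the law of total variance, these variances sum to $O(\delta^2)$ over the whole tree when a node at depth $h$ has weight $b^{-h}$.

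Second, a node has only $\mathrm{poly}(J)$ children, while the level of a typical child is larger by a factor exponential in $J$. Most of the weight therefore reaches level $L$ through few nodes. The branches along which the level grows slowly are expensive but light, and line 1 of Algorithm 2 cuts them off.

## IV. Performance Guarantees for `PRT`

Below, $C$ is an absolute constant.

**Theorem 1.** *Under Assumption 1, `PRT` with $p=1$ makes at most $CT$ queries. For every oracle satisfying (2), its output obeys*
$$\mathrm{Res}(\hat z)\le C\Big(\frac{LD}{T}+\delta\Big).$$

**Theorem 2.** *Under Assumptions 1 and 2, `PRT` with $p=1/2$ makes at most $CT$ queries. For every oracle satisfying (2), its output obeys*
$$\mathrm{Res}(\hat z)\le C\Big(\frac{LD}{T^2}+\delta\Big).$$

**Discussion.** Both terms in each bound are necessary. For every deterministic method making $T$ exact queries in sufficiently high dimension, there is an unconstrained convex-concave problem on which its residual is $\Omega(LD/T)$ [1], [3]. There is also a convex quadratic on which its residual is $\Omega(LD/T^2)$ [1].

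For the second term, suppose $\delta\le LD$. Take $\mathcal Z=\mathbb R$, $z_0=0$ and
$$G_\pm(z)=\max\{-\delta,\min\{\delta,L(z\mp D)\}\}.$$
Both operators satisfy Assumptions 1 and 2, and the oracle that always answers $0$ is valid for both. Since $G_+=-\delta$ on $(-\infty,0]$ and $G_-=\delta$ on $[0,\infty)$, every output has residual $\delta$ for one of them.

Thus, for $\delta\le LD$ and all query budgets above an absolute constant, the answer to Problem 1 for deterministic methods is
$$\Theta(LD/T+\delta)\ \text{ for monotone problems},\qquad \Theta(LD/T^2+\delta)\ \text{ for convex minimization}.$$

We next record three consequences.

**Corollary 1.** *Let Assumption 1 hold with $\mathcal Z=\mathcal X\times\mathcal Y$ and $G=(\nabla_xf,-\nabla_yf)$, where $f$ is $\mu$-strongly convex-strongly concave. Let $\kappa=L/\mu$. For every integer $k\ge1$, $O(k\kappa)$ queries suffice to find $(\hat x,\hat y)$ with*
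$$\max_{y\in\mathcal Y}f(\hat x,y)-\min_{x\in\mathcal X}f(x,\hat y)\le 4^{-k}\mu D^2+4C^2\delta^2/\mu .$$

The floor $\delta^2/\mu$ is optimal, since the oracle can make the two functions $\frac\mu2(x\pm\delta/\mu)^2-\frac\mu2y^2$ indistinguishable. In comparison, a distance bound of order $\delta/\mu$ alone gives a gap of order $\kappa^2\delta^2/\mu$, even without constraints.

**Corollary 2.** *Let $R:\mathbb R^d\to\mathbb R^d$ be nonexpansive, with a fixed point within distance $D$ of $z_0$. Then $O(T)$ evaluations of $R$, each with error at most $\delta$, suffice to find $\hat z$ with $\|\hat z-R(\hat z)\|=O(D/T+\delta)$.*

For the third consequence, suppose that at each query point $z$ we draw $m$ fresh i.i.d. vectors with mean $G(z)$ and total variance at most $\sigma^2$. An adversary then inspects them and replaces up to $\alpha m$ of them.

**Corollary 3.** *There is an absolute constant $c$ with the following property. Let $\tau\in(0,1)$ and $\ell=\log(4CdT/\tau)$, and suppose $\alpha\le1/c$ and $m\ge c\ell$. Under Assumption 1, `PRT` with coordinate-wise trimmed means satisfies, with probability at least $1-\tau$,*
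$$\mathrm{Res}(\hat z)=O\Big(\frac{LD}{T}+\sigma\sqrt\alpha+\sigma\sqrt{\ell/m}\Big).$$
*If Assumption 2 also holds, the first term improves to $LD/T^2$.*

**Remark 1 (Constants).** Our constants are very large, with $b\approx2^{91}$, and we have not optimized them. The theorems settle the order of the optimal residual. We do not propose `PRT` with these parameters as a practical method.

## V. Proofs of the Main Results

We first construct the leaf solver. We then analyze one node, combine the nodes, and bound the effect of pruning.

**Proof of Lemma 1.** Put $\psi(u)=\frac\lambda2\|u-a\|^2$ and $P(s,z,\beta)=\Pi\big(\frac{\lambda a+\beta z-s}{\lambda+\beta}\big)$. The point $z^+=P(s,z,\beta)$ minimizes $\langle s,u\rangle+\psi(u)+\frac\beta2\|u-z\|^2$ over $\mathcal Z$. Hence, for all $u\in\mathcal Z$,
$$\langle s,z^+-u\rangle+\psi(z^+)-\psi(u)\le\tfrac\beta2\|u-z\|^2-\tfrac\beta2\|z^+-z\|^2-\tfrac{\beta+\lambda}2\|u-z^+\|^2. \tag{4}$$
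Both procedures below start from $\Pi(a)$, which is within $\|F\|/\lambda$ of $X$.

*Case $p=1$.* We iterate the extragradient step [20]
$$z'=P(\tilde G(z),z,L),\qquad z^+=P(\tilde G(z'),z,L).$$
Apply (4) to $z^+$ with $u=X$, apply it to $z'$ with $u=z^+$, and add. Using (2), we get
$$\begin{aligned}&\langle G(z'),z'-X\rangle+\psi(z')-\psi(X)+\langle G(z)-G(z'),z'-z^+\rangle-\delta\|z^+-X\|-\delta\|z'-z^+\|\\&\qquad\le\tfrac L2\|z-X\|^2-\tfrac{L+\lambda}2\|z^+-X\|^2-\tfrac L2\|z'-z\|^2-\tfrac{L+\lambda}2\|z'-z^+\|^2.\end{aligned}$$
The first three terms on the left sum to at least $\langle G(X)+\lambda(X-a),z'-X\rangle\ge0$. The fourth is at least $-\frac L2\|z'-z\|^2-\frac L2\|z'-z^+\|^2$. Applying $\delta s\le\lambda s^2/4+\delta^2/\lambda$ to the last two gives
$$(L+\lambda/2)\|z^+-X\|^2\le L\|z-X\|^2+4\delta^2/\lambda .$$
After $k$ steps, $\lambda^2\|z-X\|^2\le(1+\frac{\lambda}{2L})^{-k}\|F\|^2+8\delta^2$. Taking $k=\lceil(1+2L/\lambda)\log(9B^2)\rceil$ proves (3).

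*Case $p=1/2$.* We use a standard accelerated scheme [21]. Start from $x^0=z^0\in\mathcal Z$, put $\omega_t=2/(t+1)$, and for $t\ge1$ compute
$$y^t=(1-\omega_t)x^{t-1}+\omega_tz^{t-1},\quad z^t=P(\tilde G(y^t),z^{t-1},2L/t),\quad x^t=(1-\omega_t)x^{t-1}+\omega_tz^t.$$
Let $\Phi=f+\psi$, whose minimizer over $\mathcal Z$ is $X$. Smoothness and convexity give
$$\Phi(x^t)\le(1-\omega_t)\Phi(x^{t-1})+\omega_t\Big[f(y^t)+\langle G(y^t),z^t-y^t\rangle+\psi(z^t)+\tfrac Lt\|z^t-z^{t-1}\|^2\Big].$$
By (2), (4) and $\delta s-\lambda s^2/2\le\delta^2/(2\lambda)$, the bracket is at most
$$\Phi(X)+\tfrac Lt\big(\|z^{t-1}-X\|^2-\|z^t-X\|^2\big)+\delta^2/(2\lambda).$$
Subtract $\Phi(X)$, multiply by $t(t+1)/2$, and sum over $t\le k$. Since $\Phi$ is $\lambda$-strongly convex,
$$\|x^k-X\|^2\le\frac{4L}{\lambda k^2}\|z^0-X\|^2+\frac{\delta^2}{\lambda^2}.$$
With $k=\lceil4\sqrt{L/\lambda}\rceil$, the first coefficient is at most $1/4$. Running the scheme $\lceil\log_2(3B)\rceil$ times, each time from the previous output, proves (3). ∎

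We now set up notation for the tree. It is finite, and its shape and levels do not depend on the oracle's answers.

Attach to each leaf the exact resolvent pair $(X,F)$ at its input, and its error $e=g-F=\lambda(X-\tilde x)$. Given a node with input $(a,\lambda,v,h)$, let $\mathbb E$ denote expectation over the leaf reached from it by repeatedly moving to a uniformly random child. This randomness is used only in the analysis. Write $\bar X=\mathbb EX$, $\bar F=\mathbb EF$ and $\bar e=\mathbb Ee$. Because internal nodes return averages, the node's output is $g=\bar F+\bar e$. Define
$$V=\mathbb E\|F-\bar F\|^2,\qquad N=\mathbb E\|e-\bar e\|^2,\qquad \chi=\mathbb E\langle F-\bar F,X-\bar X\rangle,$$
$$r=g+\lambda(\bar X-a),\qquad S=2\lambda\chi+\|r\|^2 .$$
The quantity $S$ measures how far the node's averages are from forming an exact resolvent pair of $A+\bar e$.

If $(X',F')$ is an independent copy of $(X,F)$, then $\chi=\frac12\mathbb E\langle F-F',X-X'\rangle\ge0$ by monotonicity. Moreover, for every $\zeta\in\mathcal Z$ and $F_\zeta\in A(\zeta)$,
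$$\langle\bar F-F_\zeta,\bar X-\zeta\rangle=\mathbb E\langle F-F_\zeta,X-\zeta\rangle-\chi\ge-\chi. \tag{5}$$

At an internal node, a subscript $i=(j,t)$ marks a quantity belonging to a child. We write $\operatorname{avg}$ for the average over the $b$ children, and $\operatorname{rms}(s_i)=(\operatorname{avg}\|s_i\|^2)^{1/2}$. Put $\eta_i=\bar e_i-\bar e$. The laws of total variance and covariance read
$$\begin{aligned}N&=\operatorname{avg}N_i+\operatorname{avg}\|\eta_i\|^2,\\ V&=\operatorname{avg}V_i+\operatorname{avg}\|\bar F_i-\bar F\|^2,\\ \chi&=\operatorname{avg}\chi_i+\operatorname{avg}\langle\bar F_i-\bar F,\bar X_i-\bar X\rangle.\end{aligned} \tag{6}$$

The next lemma is the main step. The children's mean errors $\bar e_i$ enter it only through their centered versions $\eta_i$.

**Lemma 2.** *At every internal node, there is a number $Q\ge0$ such that*

1. $V\le\operatorname{avg}V_i+4Q$;
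2. $72S\le Q$;
3. $\operatorname{avg}\|g_i-v_i\|^2\le5Q$;
4. $10Q\le72\operatorname{avg}S_i+24(M+2)\operatorname{avg}\|\eta_i\|^2+\|g-v\|^2$.

*Proof.* Let $(\zeta_j,q_j)$ be the resolvent pair of the shifted operator $A+\bar e$ at $(c_j,\mu_j)$. Thus
$$q_j-\bar e\in A(\zeta_j),\qquad q_j=\mu_j(c_j-\zeta_j).$$
The shift depends on the node's entire run. This causes no difficulty, since we are analyzing a fixed, completed run. Define
$$u_{j,t}=\mu_j(x_{j,t}-\zeta_j),\qquad w_{j,t}=g_{j,t}-q_j,\qquad U_j=\frac1n\sum_{t=1}^n\|u_{j,t}\|^2,\qquad U=\frac1J\sum_{j=0}^{J-1}U_j .$$
Note that $u_{0,0}=q_0-v$. We will prove the lemma with
$$Q=6\operatorname{avg}S_i+2(M+2)\operatorname{avg}\|\eta_i\|^2+\tfrac2J\|q_0-v\|^2 .$$
Throughout, $\theta=J/\sqrt M=1/500$.

*Step 1: one child.* Fix $i=(j,t)$, whose level is $\lambda_i=(M+1)\mu_j$. The updates in Algorithm 2 give
$$w_i=Mu_{j,t-1}-(M+1)u_i,\qquad \lambda_i(\bar X_i-\zeta_j)=(M+1)u_i+r_i. \tag{7}$$
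Also $\bar F_i-(q_j-\bar e)=w_i-\eta_i$. Applying (5) to the child at the point $\zeta_j$, we obtain
$$\langle w_i-\eta_i,(M+1)u_i+r_i\rangle\ge-\lambda_i\chi_i.$$
We bound the cross terms by
$$2|\langle w_i,r_i\rangle|\le\tfrac12\|w_i\|^2+2\|r_i\|^2,\quad 2|\langle\eta_i,u_i\rangle|\le\|\eta_i\|^2+\|u_i\|^2,\quad 2|\langle\eta_i,r_i\rangle|\le\|\eta_i\|^2+\|r_i\|^2.$$
This yields
$$2(M+1)\langle w_i,u_i\rangle\ge-\tfrac12\|w_i\|^2-(M+1)\|u_i\|^2-3S_i-(M+2)\|\eta_i\|^2 .$$
Substituting into the expansion of $M^2\|u_{j,t-1}\|^2=\|w_i+(M+1)u_i\|^2$ gives
$$\tfrac12\|w_i\|^2+M\|u_i\|^2\le M^2\big(\|u_{j,t-1}\|^2-\|u_{j,t}\|^2\big)+3S_i+(M+2)\|\eta_i\|^2. \tag{8}$$

*Step 2: consecutive stages.* The update of $c_j$ implies
$$(q_{j+1}-q_j)+2\mu_j(\zeta_{j+1}-\zeta_j)=\mu_j(y_{j+1}-\zeta_j)=\frac1n\sum_{t=1}^nu_{j,t}.$$
The right side has norm at most $\sqrt{U_j}$. By monotonicity, the two terms on the left have a nonnegative inner product. Since $u_{j+1,0}=2\mu_j(y_{j+1}-\zeta_{j+1})$, it follows that
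$$\|q_{j+1}-q_j\|\le\sqrt{U_j},\qquad 2\mu_j\|\zeta_{j+1}-\zeta_j\|\le\sqrt{U_j},\qquad\|u_{j+1,0}\|\le3\sqrt{U_j}. \tag{9}$$

Now average (8) over the children. Since $M^2/b=1/J$, the telescoping terms contribute at most $\frac1J\|u_{0,0}\|^2+9U$. As $9\le M/2$, we conclude that
$$\operatorname{avg}\|w_i\|^2+MU\le Q. \tag{10}$$
By Cauchy–Schwarz, $\sum_j\sqrt{U_j}\le J\sqrt U\le\theta\sqrt Q$. Hence (9) gives, for all $j<J$,
$$\|q_j-q_0\|\le\theta\sqrt Q,\qquad\lambda\|\zeta_j-\zeta_0\|\le\tfrac12\theta\sqrt Q. \tag{11}$$

*Step 3: the spread of the children.* The definition of $Q$ gives $\operatorname{rms}(\eta_i)\le\sqrt{Q/M}$ and $\operatorname{rms}(r_i)\le\sqrt Q$. From (10), (11) and $\bar F_i+\bar e=g_i-\eta_i$, we get
$$\operatorname{rms}(g_i-q_0)\le(1+\theta)\sqrt Q,\qquad\operatorname{rms}(\bar F_i+\bar e-q_0)\le2\sqrt Q. \tag{12}$$
The second identity in (7), together with $\lambda\le\mu_j$, gives
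$$\lambda\operatorname{rms}(\bar X_i-\zeta_0)\le\sqrt{Q/M}+\sqrt Q/M+\tfrac12\theta\sqrt Q\le\theta\sqrt Q. \tag{13}$$

The average of the $w_i$ is much smaller than (10) suggests. Indeed, the first identity in (7) telescopes to
$$\operatorname{avg}w_i=\frac1{MJ}\sum_{j=0}^{J-1}(u_{j,0}-u_{j,n})-\operatorname{avg}u_i .$$
We have $\|u_{j,n}\|\le\sqrt{nU_j}=M\sqrt{U_j}$ and $\|u_{0,0}\|\le\sqrt{JQ/2}$. Using (9) for the remaining terms,
$$\|\operatorname{avg}w_i\|\le\sqrt Q/M+(2+3/M)\sqrt U\le4\sqrt{Q/M}\le\theta\sqrt Q.$$
Combining this with (11) yields
$$\|g-q_0\|\le2\theta\sqrt Q. \tag{14}$$

*Step 4: the four claims.* A variance is at most the mean squared distance to any fixed point. Claim 1 therefore follows from (6) and (12).

For claim 2, write $r=(g-q_0)+\lambda(\bar X-\zeta_0)$. By (13) and (14), $\|r\|\le3\theta\sqrt Q$. Since $\lambda_i\ge M\lambda$, equations (6), (12) and (13) give
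$$2\lambda\chi\le\operatorname{avg}S_i/M+4\theta Q\le5\theta Q.$$
Hence $S\le(5\theta+9\theta^2)Q\le6\theta Q\le Q/72$.

For claim 3, the first child's hint is $v$, and every other hint is the preceding child's output. Therefore
$$\operatorname{avg}\|g_i-v_i\|^2\le4\operatorname{avg}\|g_i-q_0\|^2+\tfrac2b\|v-q_0\|^2\le4(1+\theta)^2Q+Q/n\le5Q.$$

Finally, (14) gives $\|q_0-v\|^2\le2\|g-v\|^2+8\theta^2Q$. Insert this into the definition of $Q$, multiply by $12$, and use $J\ge48$:
$$12Q\le72\operatorname{avg}S_i+24(M+2)\operatorname{avg}\|\eta_i\|^2+\|g-v\|^2+4\theta^2Q.$$
This implies claim 4. ∎

These estimates combine into an inequality whose constants do not deteriorate with depth.

**Lemma 3.** *Let $\Delta\ge\lambda_0D$. Suppose the leaves return arbitrary vectors whose errors satisfy $\|e\|\le\Delta$. Then, at the root, $\mathbb E\|F\|^2\le K^2\Delta^2$.*

*Proof.* We show by induction from the leaves that every node satisfies
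$$V+72S\le24(M+2)N+72\Delta^2+\|g-v\|^2. \tag{15}$$
At a leaf, $V=N=\chi=0$ and $r=e$, so (15) holds. At an internal node,
$$\begin{aligned}V+72S&\overset{(a)}\le\operatorname{avg}V_i+5Q\\&\overset{(b)}\le24(M+2)\operatorname{avg}N_i+72\Delta^2+10Q-72\operatorname{avg}S_i\\&\overset{(c)}\le24(M+2)N+72\Delta^2+\|g-v\|^2.\end{aligned}$$
Here (a) uses claims 1 and 2 of Lemma 2. Step (b) uses the induction hypothesis and claim 3. Step (c) uses claim 4 and (6).

At the root, $v=0$, $N\le\Delta^2$ and $\|\bar e\|\le\Delta$. Moreover,
$$\lambda_0(\bar X-z^*)=r-\bar F-\bar e+\lambda_0(z_0-z^*).$$
Applying (5) with $0\in A(z^*)$ gives $\|\bar F\|^2\le\lambda_0\chi+\|\bar F\|(\|r\|+2\Delta)$. By Young's inequality,
$$\|\bar F\|^2\le2S+8\Delta^2,\qquad\|g\|^2\le2\|\bar F\|^2+2\Delta^2\le4S+18\Delta^2.$$
Substituting into (15), we obtain
$$\mathbb E\|F\|^2=V+\|\bar F\|^2\le(24M+146)\Delta^2-66S\le25M\Delta^2=K^2\Delta^2.\qquad∎$$

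It remains to show that pruning keeps the cost low and spares most of the weight.

**Lemma 4.** *A uniformly random descent from the root ends at a terminal leaf with probability at least $1/2$. The total number of queries is $O(T)$.*

*Proof.* If $T=1$, the root is a terminal leaf and both claims are immediate. Assume $T>1$.

Let $\gamma=\log_2\Gamma$. Our constants give $\gamma<184$, so $J\ge9(\gamma+1)$. Generate the stage indices of the descent from independent uniform variables $j_1,j_2,\dots\in\{0,\dots,J-1\}$. The level at depth $h$ is at least $\lambda_02^{j_1+\dots+j_h}$. Thus, ending at a pruned leaf of depth $h$ requires $j_1+\dots+j_h<\gamma h$. By Markov's inequality, this has probability at most
$$\mathrm e^h\Big(\frac1J\sum_{j\ge0}\mathrm e^{-j/\gamma}\Big)^h\le\Big(\frac{\mathrm e(\gamma+1)}J\Big)^h\le3^{-h}.$$
Summing over $h\ge1$ proves the first claim.

Next, consider a leaf of depth $h\ge1$ and level $\lambda$. Its parent is internal, so both $\lambda$ and $L$ are at least $\lambda_0\Gamma^{h-1}$. Since $p\in\{1,1/2\}$ and $(L/\lambda_0)^p=T$,
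$$(1+L/\lambda)^p\le\Big(\frac{2L}{\lambda_0\Gamma^{h-1}}\Big)^p\le\frac{2T}{(2b)^{h-1}}.$$
There are at most $b^h$ leaves of depth $h$. By Lemma 1, the number of queries is at most a constant times
$$\sum_{h\ge1}b^h\,\frac{2T}{(2b)^{h-1}}\log(Kb^{h/2})=4bT\sum_{h\ge1}2^{-h}\log(Kb^{h/2})=O(T).\qquad∎$$

We can now prove both theorems.

**Proof of Theorems 1 and 2.** The query bound is Lemma 4. Put $\Delta=\max\{3\delta,\lambda_0D\}$.

We first show that every leaf has $\|e\|\le\Delta$, by induction in the order of execution. Suppose this holds for all leaves preceding a given leaf of depth $h$. Consider a hypothetical run that agrees with the actual one up to this leaf, and in which this leaf and all later ones return their exact vectors $F$. Lemma 3 applies to that run. The given leaf has weight $b^{-h}$ and the same input in both runs, so its resolvent pair satisfies $\|F\|\le Kb^{h/2}\Delta$. In the actual run, (3) then gives
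$$\|e\|^2\le\Delta^2/9+8\delta^2\le\Delta^2,$$
which completes the induction.

Lemma 3 therefore applies to the actual run. By Lemma 4, some terminal leaf has $\|F\|\le\sqrt2K\Delta$. The algorithm minimizes $\|g\|$ over the terminal leaves, so the resolvent pair $(X,F)$ of the selected leaf satisfies $\|F\|\le(\sqrt2K+2)\Delta$. The level of this leaf is at least $L$, so $L\|\tilde x-X\|\le\Delta$.

Since $F-G(X)\in\mathcal N_{\mathcal Z}(X)$, we have $X=\Pi\big(X-(G(X)-F)/L\big)$. Nonexpansiveness of $\Pi$ gives $L\|\hat z-X\|\le2\Delta+\delta+\|F\|$, and hence
$$L\|\hat z-\tilde x\|\le3\Delta+\delta+\|F\|.$$
By the definition of $\hat z$, the vector $L(\tilde x-\hat z)-\tilde G(\tilde x)$ lies in $\mathcal N_{\mathcal Z}(\hat z)$. Consequently,
$$\mathrm{Res}(\hat z)\le2L\|\hat z-\tilde x\|+\delta\le2\|F\|+7\Delta\le3K\Delta\le9K\Big(\frac{LD}{T^{1/p}}+\delta\Big).\qquad∎$$

**Proof of Corollary 1.** Run `PRT` $k$ times with $T=\lceil2C\kappa\rceil$, each time from the previous output. By Theorem 1, a run started at $z$ has residual at most $\frac\mu2\|z-z^*\|+C\delta$. Strong monotonicity gives $\mu\|z-z^*\|\le\mathrm{Res}(z)$. The final output therefore satisfies
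$$\mathrm{Res}(\hat z)\le2^{-k}\mu D+2C\delta.$$
Let $(F_x,F_y)\in A(\hat z)$ attain the residual. By strong convexity and strong concavity, the two players can gain at most $\|F_x\|^2/(2\mu)$ and $\|F_y\|^2/(2\mu)$ by deviating. The duality gap is thus at most $\mathrm{Res}(\hat z)^2/(2\mu)$, which gives the claim. ∎

**Proof of Corollary 2.** The operator $G(z)=z-R(z)$ is monotone and $2$-Lipschitz. Apply Theorem 1 with $\mathcal Z=\mathbb R^d$. ∎

**Proof of Corollary 3.** We use the following consequence of [22, Theorem 1]. There is an absolute constant $c$ such that, if $\alpha\le1/c$ and $m\ge c\log(4/\tau')$, then the trimmed mean of an $\alpha$-corrupted sample of $m$ i.i.d. scalars with variance $s^2$ has error at most $cs\big(\sqrt\alpha+\sqrt{\log(4/\tau')/m}\big)$ with probability at least $1-\tau'$.

As in [11, Lemma 3], we apply this to each coordinate of each query, conditionally on the past. Take $\tau'=\tau/(CdT)$. By a union bound, with probability at least $1-\tau$, all answers satisfy (2) with $\delta=c\sigma(\sqrt\alpha+\sqrt{\ell/m})$. Theorems 1 and 2 hold for every such sequence of answers. ∎

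## VI. Conclusion

We determined, up to absolute constants, the optimal residual for smooth monotone problems and smooth convex minimization under bounded adversarial errors. It is the optimal error-free rate plus the size of a single error. The proof shares one error budget across all scales of regularization, and it keeps the query count optimal by pruning branches of small weight. It remains open to find the best constant multiplying $\delta$ at the optimal rate, and to obtain the same guarantee with a practical single-loop method.
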